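# Support Vector Machines Need Nearly Square-Root Parallel Time Unless Narrow Circuits Parallelize

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel time needed to train a linear support vector machine is determined, under a worst-case sequentiality hypothesis, up to an arbitrarily small loss in the exponent. For every $\varepsilon>0$, a Boolean circuit with $T$ layers and width at most $2^{(\log T)^{1/3}}$ is converted into a dataset with $O(T^{2+\varepsilon})$ points, features and nonzero entries. The features lie in $[-1,1]$, the penalty parameter is polynomial in the size of the dataset, and the trained classifier assigns the output of the circuit to a specified test point. This reduction is **unconditional**. It applies to the Lagrangian support vector machine, to the standard support vector machine, and to linear programming with inverse polynomial tolerance. Interior point methods train on $m$ such points in parallel time $\sqrt m$, up to logarithmic factors. It follows that no algorithm with polynomial work lowers the exponent $1/2$, unless all such narrow circuits can be evaluated with polynomial work polynomially faster than layer by layer. The algorithm is not assumed to follow a central path or to access the data through an oracle.

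## 1. Introduction

Mangasarian and Musicant (2001) showed that a support vector machine (SVM) can be trained by one matrix inversion followed by a loop of matrix-vector products and componentwise truncations. Each operation of their Lagrangian SVM (LSVM) takes polylogarithmic parallel time, and they proposed parallel processing as a direction for further work. Without the truncation, training is a least squares problem and one round of linear algebra solves it. In this work we ask how many rounds the truncation forces on **any** algorithm.

For $m$ points and a polynomially bounded penalty parameter, about $\sqrt m$ rounds suffice. This is the iteration bound of interior point methods (Renegar, 1988, Kojima et al., 1989), which Goldberg et al. (1992) used to design parallel algorithms. For linear programs, $m$ can be replaced by the dimension (Lee and Sidford, 2014). Smaller exponents are known for special problems such as unit capacity flows (Mądry, 2013), and depth about $\rho^{-2/3}$ suffices for data separable with margin $\rho$ (Karmarkar et al., 2026). Whether the square root can be improved in general is a long-standing question.

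We show that an improvement would have a consequence far outside optimization. A computation of $T$ steps on a small memory can be written as an SVM of size $T^{2+\varepsilon}$ whose data have logarithmically many bits. A training algorithm with polynomial work and an exponent below $1/2$ would therefore shortcut every such computation. This includes iterated hashing and repeated squaring, whose sequential nature underlies time-lock puzzles and delay functions (Rivest et al., 1996, Boneh et al., 2018).

Earlier lower bounds are of two kinds. The first kind restricts the algorithm to a class of interior point methods (Todd and Ye, 1996, Deza et al., 2008, Allamigeon et al., 2022), to an oracle (Nemirovski, 1994, Bubeck et al., 2019), or to a model without bit operations (Mulmuley, 1999). Those bounds need no hypothesis. The second kind is by reduction. Linear programming is P-complete (Dobkin et al., 1979), as is approximating its value (Serna, 1991). In the classical gate-by-gate encoding, however, a violation of the constraints can double at each layer, so that $T$ layers call for order $T$ bits of accuracy. Error-tolerant encodings come from interactive proofs (Feige and Kilian, 1997, Kalai et al., 2016), at the price of much larger programs. A tight bound, in the spirit of the strict P-completeness of Condon (1994), requires error tolerance and nearly quadratic size together. To our knowledge no earlier reduction has both.

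Our construction can be summarized as follows. An approximate solution of the constraints resembles a mixture of the true state of the computation with a small mass of false states. False mass can corrupt more true mass only where the two share variables. We therefore sort the mass into $W$ buckets by a hash value and give each bucket its own copy of the computation. False mass could choose to collide with the true state under any one hash function. To prevent this, the bucket masses for $W$ hash functions are fixed in advance, and the functions are used in turn. A factor $W^2$ in size then buys a factor of nearly $W$ in length with no increase in error amplification, and the step can be repeated.

The ingredients that we borrow are hash trees (Merkle, 1987), the propagation of a false claim by random challenges (Lund et al., 1992), history-dependent encoding as in tree codes (Schulman, 1996), the description of strategies by flows (Koller et al., 1994), and the use of one copy of a system for each case of a disjunction (Balas, 1979).

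Section 2 gives the training problem, the upper bound and the main theorem. Section 3 constructs a hash function whose collisions are controlled by linear equations. Section 4 builds elementary systems from it, and Section 5 gives the recursion. Section 6 converts the resulting system into a dataset.

A word about notation. Vectors are columns, a prime denotes transposition, $e$ is a vector of ones, $\|\cdot\|$ is the 2-norm, and $v_+$ is the componentwise positive part of $v$. Logarithms are to base 2 unless written $\ln$. The uniform average over an index $t$ is $\operatorname{avg}_t$. A parallel algorithm is a family of Boolean circuits of bounded fan-in, whose size is its work and whose depth is its parallel time. All our reductions are deterministic and polynomial-time uniform. The results therefore hold for uniform, nonuniform or randomized circuits, provided that the hypothesis and the conclusion are read in the same sense.

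## 2. The Linear Support Vector Machine and Its Parallel Time

Let the rows of $A\in R^{m\times n}$ be the points, and let the diagonal matrix $D$ hold their labels $\pm1$. For $\nu>0$, the LSVM problem is

$$\min_{w,\gamma}\ \frac12(\|w\|^2+\gamma^2)+\frac\nu2\|(e-D(Aw-e\gamma))_+\|^2. \tag{1}$$

Put $H=D[A\ \ -e]$ and $\Gamma=I+\nu HH'$. By duality (Mangasarian and Musicant, 2001), the unique solution of (1) is $(\bar w,\bar\gamma)=\nu H'\bar y$, where $\bar y$ solves

$$\min_{y\ge0}\ f(y):=\frac12y'\Gamma y-e'y. \tag{2}$$

The standard SVM is

$$\min_{w,\gamma}\ \frac12\|w\|^2+\nu e'(e-D(Aw-e\gamma))_+. \tag{3}$$

An instance of the **classification task of size $N$** consists of $A$, $D$, $\nu$ and a test point $x$, subject to the following conditions:

- The sum of $m$, $n$ and the number of nonzero entries of $A$ is at most $N$.
- The entries of $A$ and $x$ lie in $[-1,1]$, $\nu\le N^{10}$, and all data have at most $10\log N$ binary places.
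- The test point satisfies $|x'\bar w-\bar\gamma|\ge1$.

The task is to find the sign of $x'\bar w-\bar\gamma$.

We begin with the upper bound. It is standard path following, and we include the proof to cover finite precision. Define

$$\phi(y)=\sum_i\left(\frac{y_i^2}{2}-\ln y_i\right),\qquad F_t=tf+\phi .$$

**Algorithm 1 Path Following & Its Depth** *Start with $y=e$ and a sufficiently small $t=N^{-O(1)}$. Repeatedly multiply $t$ by $1+\theta$, where $1/50\le\theta\sqrt m\le1/25$, and take one Newton step for $F_t$, keeping $t$ and $y$ to $O(\log N)$ binary places. Stop when $t>9\nu m(n+1)$ and return $(w,\gamma)=\nu H'y$. This solves the classification task with polynomial work and depth $\sqrt m\,(\log N)^{O(1)}$.*

**Proof** Let $y_t$ minimize the self-concordant function $F_t$, and let $\lambda=\lambda_t(y)$ be the Newton decrement. If $\lambda<1$, then $y-y_t$ has norm at most $\lambda/(1-\lambda)$ in the Hessian metric at $y$, and a Newton step leaves a decrement of at most $(\lambda/(1-\lambda))^2$ (Nesterov, 2004, Section 4.1).

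We maintain $\lambda\le1/8$, which holds initially because $\nabla\phi(e)=0$. The equations $y_t'\nabla F_t(y_t)=0$ and $\bar y'\nabla f(\bar y)=0$ give $\|y_t\|,\|\bar y\|\le\sqrt m$. Since $\nabla^2F_t\succeq I$, we have $\|y\|\le2\sqrt m$. The dual local norm of $\nabla\phi(y)$ is thus at most $(\|y\|^2+m)^{1/2}\le3\sqrt m$. Increasing $t$ raises the decrement to at most $(1+\theta)/8+3\theta\sqrt m\le1/4$, and the Newton step lowers it to at most $1/9$.

At the new point, $|\partial_iF_t|\le\frac19(\partial_{ii}F_t)^{1/2}$ gives $1/y_i\le N^{O(1)}$. The decrement is therefore $N^{O(1)}$-Lipschitz in a neighborhood of inverse polynomial radius, and rounding keeps it below $1/8$.

In the norm defined by $\Gamma$ we have $\|y-y_t\|_\Gamma^2\le1/t$ and

$$\tfrac12\|y_t-\bar y\|_\Gamma^2\le\nabla f(y_t)'(y_t-\bar y)\le 2m/t .$$

Hence $\|\nu H'(y-\bar y)\|^2\le9\nu m/t$, and the returned sign is correct. There are $O(\sqrt m\log N)$ steps. Each solves a rational linear system, which takes polynomial work and polylogarithmic depth (Borodin et al., 1983). □

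We turn to the lower bound. A **program** of length $T$ and width $s$ consists of a string $\zeta\in\{0,1\}^s$ and maps $f_1,\dots,f_T:\{0,1\}^s\to\{0,1\}^s$. Each map is a **layer**, meaning that each of its output bits is a given Boolean function of two given input bits. The **value** of the program is the first bit of $f_T(\cdots f_1(\zeta)\cdots)$. The program is **narrow** if $s\le2^{(\log T)^{1/3}}$.

**Theorem 2 Narrow Programs as Datasets** *Fix $\varepsilon>0$. For all large $T$, a circuit of size $T^{O(1)}$ and depth $O(\log T)$ converts any narrow program of length $T$ into an instance of the classification task of size $N=O(T^{2+\varepsilon})$. In this instance $\bar\gamma=0$, and $x'\bar w\ge1$ if the value of the program is 1, while $x'\bar w\le-1$ if it is 0. The same inequalities hold for the optimal $w$ of (3).*

The proof occupies Sections 3 to 6 and uses no unproved assumption. To obtain a lower bound from it we need the following one.

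**Hypothesis 3 Sequentiality** *There is no $\varepsilon>0$ for which all narrow programs of length $T$ can be evaluated with work $T^{O(1)}$ and depth $O(T^{1-\varepsilon})$.*

This is a worst-case hypothesis. Suppose that it fails, and take any map on $k$ bits with a circuit of size $k^{O(1)}$, such as a hash function or squaring modulo an RSA number. Iterating the map $T=2^{(\log k)^4}$ times is a narrow program of length $T^{1+o(1)}$. The result could then be found in depth $T^{1-\Omega(1)}$, with work only quasi-polynomial in $k$.

**Corollary 4 Optimality of the Square Root** *Under Hypothesis 3, there is no $\varepsilon>0$ for which the classification task can be solved with polynomial work and depth $O(N^{1/2-\varepsilon})$.*

**Proof** We may assume $\varepsilon<1/2$. Compose such an algorithm with Theorem 2, and note that $(2+\varepsilon)(\frac12-\varepsilon)<1-\varepsilon$. □

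In particular, the hypothesis excludes $m^{1/2-\varepsilon}(\log N)^{O(1)}$ or $n^{1/2-\varepsilon}(\log N)^{O(1)}$ iterations of any method whose iterations have polynomial work and polylogarithmic depth. This covers every combination of matrix products, inversions, sorting and truncations on numbers of polynomial length.

## 3. A Hash Function Checked by Linear Equations

A **system** is a finite list of homogeneous linear equations in nonnegative variables. Its **size** is the total number of variables, equations and nonzero coefficients. From now on we consider an arbitrary nonnegative assignment to the variables, and $\rho$ denotes the largest absolute violation of an equation.

Let $\mathbb F$ be a field with $q$ elements, and let $1\le\ell\le c\le q/2$. Place a vector $\psi\in\mathbb F^{2^\ell}$ on the leaves of a complete binary tree of depth $\ell$. Given $\tau\in\mathbb F^c$, we assign digits $d_v^0,\dots,d_v^c$ to each node $v$. A leaf has $d_v^0=\psi_v$ and all its other digits zero. An internal node with children $v0$ and $v1$ has $d_v^0=0$ and

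$$d_v^j=\sum_{k=0}^{j-1}\left(d_{v0}^k\,\tau_j^{2k}+d_{v1}^k\,\tau_j^{2k+1}\right),\qquad j=1,\dots,c. \tag{4}$$

The hash value $h_\tau(\psi)\in\mathbb F^c$ consists of digits $1,\dots,c$ of the root. It is linear in $\psi$, and digit $j$ of any node depends on $\tau$ only through $\tau_1,\dots,\tau_j$.

For a fixed leaf $i$, consider the following game. A player first claims a value $a\in\mathbb F$ for $\psi_i$. In round $j=1,\dots,c$, the player claims digit $j-1$ of each of the $\ell$ siblings of the nodes on the path from $i$ to the root. Then $\tau_j$ is drawn uniformly. Applying (4) along the path to the claimed values produces a claimed hash value $u\in\mathbb F^c$.

The **checker** for leaf $i$ is the following system. It has one variable $\varphi(\omega)$ for each nonempty partial transcript $\omega$ of the game. Its equations are

$$\varphi(\omega)=\sum_\sigma\varphi(\omega\sigma)\quad\text{if the player moves next},\qquad \varphi(\omega\tau_j)=\varphi(\omega)\ \text{ for each }\tau_j\quad\text{if }\tau_j\text{ is drawn next}. \tag{5}$$

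We write $\pi(a)$ for the variable of the initial claim $a$. Further equations define $\pi(a,\tau,u)$ as the sum of $\varphi$ over the complete transcripts with the given $a$, $\tau$ and $u$. The size of the checker is $L=O(q^{c(\ell+1)+1})$.

For any $\psi$, the indicator of the truthful transcripts solves the checker exactly. In this solution $\pi(a,\tau,u)$ is 1 when $a=\psi_i$ and $u=h_\tau(\psi)$, and is 0 otherwise.

**Lemma 5 False Claims Rarely Collide** *Put $\delta(c,\ell)=2^c(2c/q)^{c-\ell}$. For every $a$,*

$$\Big|\operatorname{avg}_\tau\sum_u\pi(a,\tau,u)-\pi(a)\Big|\le L\rho. \tag{6}$$

*For every $\psi$ and every $a\ne\psi_i$,*

$$\operatorname{avg}_\tau\pi(a,\tau,h_\tau(\psi))\le\delta(c,\ell)\,\pi(a)+L\rho. \tag{7}$$

**Proof** Fix $\psi$, a claim $a\neq\psi_i$ and a strategy for the player. Let $v_0=i,v_1,\dots,v_\ell$ be the path to the root. Let $k_j$ be the largest index $k$ such that one of the claimed digits $0,\dots,j$ of $v_k$ is false. Then $k_0=0$, and $k_j$ is nondecreasing.

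Suppose that $k=k_{j-1}<\ell$. By (4), the claimed and the true digit $j$ of $v_{k+1}$ differ by a nonzero polynomial in $\tau_j$ of degree less than $2c$. Its coefficients are fixed before $\tau_j$ is drawn. Hence, given the past, the event $k_j=k_{j-1}<\ell$ has probability at most $2c/q$. If $u=h_\tau(\psi)$, then $k_c<\ell$, so this event occurs in at least $c-\ell$ rounds. A union bound over sets of rounds shows that $u=h_\tau(\psi)$ has probability at most $\delta(c,\ell)$.

Let $V(\omega)\in[0,1]$ be the largest probability of $u=h_\tau(\psi)$ that the player can achieve from $\omega$. A move of the player does not increase $V$, and a draw preserves it on average. Let $j(\omega)$ be the number of draws in $\omega$. Consider the sum of $q^{-j(\omega)}V(\omega)\varphi(\omega)$ over the transcripts of a given length that begin with $a$. By (5), passing to the next length increases this sum by at most $\rho$ for each equation used. No equation is used twice, which proves (7). The same computation with $V\equiv1$ holds in both directions and proves (6). □

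There are $q^c$ hash functions and $q^c$ hash values. When $c$ is large compared with $\ell$, and $q$ is large compared with $c$, the bound $\delta(c,\ell)$ is $(q^c)^{-1+o(1)}$. This near optimality in both counts will produce the exponent 2.

## 4. Elementary Systems

Fix an integer $r\ge6$ with $2r/(r-3)<2+\varepsilon$. For a narrow program of length $T$ and width $s$, let $S=2^\ell$ be the least power of two that is at least $s(\lceil\log T\rceil+1)$. Put $c=r\ell$, let $q$ be the least power of two that is at least $(4c)^r$, and define

$$W=q^c,\qquad G=q^{c-3\ell}=W^{1-3/r},\qquad J=\lceil\log_GT\rceil. \tag{8}$$

Pad the program with identity layers to length $G^J$.

A **state** $z\in\{0,1\}^S\subset\mathbb F^S$ consists of registers $z^{(0)},\dots,z^{(J)}$ of $s$ bits each, followed by unused bits that never change. Register 0 is the working memory. For $j\ge1$, let $\kappa_j$ be the linear map that copies register $j$ into register 0 and then clears registers $1,\dots,j$. Let $\kappa_0$ be the identity.

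We use the hash function of Section 3 twice. The **short hash** $h_t(z)$, $t\in\mathbb F^c$, has parameters $(c,\ell)$ and the bits of $z$ as its leaves. Since $(4c)^c\le q^\ell$ and $64S\le q^\ell$,

$$\delta_0:=\delta(c,\ell)\le q^{2\ell-c}\le\frac1{64SG}. \tag{9}$$

For the **long hash**, let $\psi(z)$ list the bits of $z$ and the digits of $h_t(\kappa_jz)$ for all $t$ and all $0\le j\le J$. There are $S+(J+1)cW\le W^3$ entries, and we pad the list with zeros to length $W^3$. Put $\bar\ell=3\log W$ and $\bar c=3\bar\ell$. Let $E_\tau(z)$ be the hash value of $\psi(z)$ with parameters $(\bar c,\bar\ell)$. It is linear in $z$. Since $8\bar c=72c\log q\le q$,

$$\delta:=\delta(\bar c,\bar\ell)\le 8^{\bar\ell}\,4^{-2\bar\ell}=W^{-3}. \tag{10}$$

Put $Z=q^{\bar c(\bar\ell+1)+1}$. For fixed $r$ we have $\log Z=O(\ell^2\log^3\ell)$, and narrowness gives $\ell=O((\log T)^{1/3})$. Thus

$$S,\ G,\ W\ \le\ Z=T^{o(1)}. \tag{11}$$

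Every system in this section has size $Z^{O(1)}$. We write $X\lesssim Y$ for $X\le Y+Z^{O(1)}\rho$, and $X\approx Y$ when this holds in both directions. The exponents of $Z$ are absolute constants.

A **port** is an array of variables $P(\tau,u)$ indexed by $\tau,u\in\mathbb F^{\bar c}$. Its mass, and its error relative to a state $z$, are

$$|P|=\operatorname{avg}_\tau\sum_uP(\tau,u),\qquad \operatorname{err}_z(P)=\operatorname{avg}_\tau\sum_{u\ne E_\tau(z)}P(\tau,u). \tag{12}$$

Both are linear in $P$, and $0\le\operatorname{err}_z(P)\le|P|$. The ideal port $[z]$ equals 1 where $u=E_\tau(z)$ and 0 elsewhere.

To **read** entry $i$ of $\psi$ from $P$, attach a checker $\pi$ for leaf $i$ of the long hash. Regard $P_a=\pi(a,\cdot,\cdot)$ as a port for each $a\in\mathbb F$, and impose $P=\sum_aP_a$.

To **split** $P$ by $(t,j)$, read the first digit of $h_t(\kappa_j\,\cdot)$ from $P$, read the second digit from each resulting port, and continue through all $c$ digits. This gives ports $P_u$ for $u\in\mathbb F^c$.

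**Lemma 6 Reading & Splitting** *Let $z$ be any state. A read of entry $i$ satisfies*

$$\sum_{a\ne\psi_i(z)}\pi(a)\lesssim2\operatorname{err}_z(P). \tag{13}$$

*A split by $(t,j)$ satisfies $\sum_u|P_u|\approx|P|$ and, with $u^*=h_t(\kappa_jz)$,*

$$\operatorname{err}_z(P_{u^*})+(1-\delta)\sum_{u\ne u^*}|P_u|\lesssim\operatorname{err}_z(P). \tag{14}$$

**Proof** Consider one read, and put $a^*=\psi_i(z)$. By Lemma 5, $|P_a|\approx\pi(a)$ for all $a$, and $(1-\delta)|P_a|\lesssim\operatorname{err}_z(P_a)$ for $a\ne a^*$. Linearity gives

$$\operatorname{err}_z(P_{a^*})+(1-\delta)\sum_{a\ne a^*}|P_a|\lesssim\operatorname{err}_z(P),$$

and (13) follows. In a split, every intermediate port has mass $\approx$ the total mass of the final ports below it. Applying the displayed inequality to the $c$ reads along the digits of $u^*$ gives (14). □

Thus mass sent to a false bucket takes almost the same amount of error away with it. This is the property on which the recursion rests.

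We next compute with ports. Let $g$ be a layer on $S$ bits. An **encoder** for $g$ takes as inputs a mass variable $M$ and variables $p_i(a)$ for $1\le i\le S$ and $a\in\mathbb F$. It outputs a port $R$.

By linearity, $E_\tau(g(z))$ is computed by a layered branching program with $2S$ steps. For each gate of $g$ in turn, it inspects the two input bits and adds the contribution of the gate to a running sum. A node holds the running sum and at most one inspected value. It has one outgoing edge for each $a\in\mathbb F$, and a gate is taken to be 0 on non-Boolean inputs. The sinks are the possible sums. The inspected positions $i_1,\dots,i_{2S}$ do not depend on $\tau$.

For each $\tau$, the encoder has a flow variable on every edge of this branching program, with the following equations:

- The source emits $M$, and flow is conserved at the internal nodes.
- The edges labelled $a$ in step $k$ carry a total of $p_{i_k}(a)$.
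- Sink $u$ receives $R(\tau,u)$.

Summing the conservation equations gives $\sum_uR(\tau,u)\approx M$. Flow leaves the path of a state $z$ only along an edge with a false label. Hence, for every $z$,

$$|R|\approx M,\qquad\operatorname{err}_{g(z)}(R)\lesssim\sum_{k=1}^{2S}\ \sum_{a\ne z_{i_k}}p_{i_k}(a). \tag{15}$$

A single encoder can amplify errors by a factor $2S$. We remove this loss by using one encoder for each bucket. Let $\mathsf h_t$ denote either the short hash or the long hash, and let $\delta'$ be the corresponding bound $\delta_0$ or $\delta$. In both cases the bits of the state are among the leaves. Suppose that we are given variables $M(t,u)$, and a checker $\pi_i$ of that hash for each bit $i$. The **recoder** for $g$ attaches to each pair $(t,u)$ an encoder with mass $M(t,u)$, inputs $\pi_i(\cdot,t,u)$ and output $R_{t,u}$. Its own output is $R=\operatorname{avg}_t\sum_uR_{t,u}$.

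**Lemma 7 Recoding** *We have $|R|\approx\operatorname{avg}_t\sum_uM(t,u)$, and for every state $z$,*

$$\operatorname{err}_{g(z)}(R)\lesssim\operatorname{avg}_t\sum_{u\ne\mathsf h_t(z)}M(t,u)+2S\delta'\max_i\sum_{a\ne z_i}\pi_i(a). \tag{16}$$

**Proof** The mass relation follows from (15). If $u\ne\mathsf h_t(z)$, bound the error of $R_{t,u}$ by its mass. If $u=\mathsf h_t(z)$, use the error bound in (15). Average over $t$ and apply (7) to each of the $2S$ terms. □

A **step** for $g$ reads all $S$ bits from an input port $P$. It then applies the recoder for the long hash, with these checkers and with $M=P$. By (13) and (16), its output satisfies

$$|R|\approx|P|,\qquad\operatorname{err}_{g(z)}(R)\lesssim(1+4S\delta)\operatorname{err}_z(P). \tag{17}$$

If the input port is $[z]$, then a read, a split and a step each have an exact solution with entries in $\{0,1\}$. It uses truthful transcripts and unit flows along true paths in the true buckets, and zeros in all other buckets. In this solution a split has $P_{u^*}=[z]$, and a step has output $[g(z)]$.

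## 5. Simulation of Long Computations

A **unit of level $j$**, for $0\le j\le J$, is a system with an input port and an output port. It is associated with a block of $G^j$ consecutive layers of the program. A state is **admissible** for level $j$ if its registers $1,\dots,j$ are zero. For such a state $z$, let $\Phi(z)$ be the result of applying the block to register 0 and leaving all other bits unchanged.

A unit of level 0 is a step for one layer. For $j\ge1$, divide the block into $G$ consecutive sub-blocks of equal length. Also divide the $W$ indices of the short hash into groups $\mathcal T_1,\dots,\mathcal T_G$ of equal size.

**Construction 8 Unit of Level $j$** *Given the input port $P$, introduce the following variables and equations.*

*(i) Fix the bucket masses. For each $t\in\mathbb F^c$, split $P$ by $(t,0)$, and set $M(t,u)$ equal to the mass of piece $u$.*

*(ii) Rebuild the port. For each bit $i$, read it from $P$ with a checker $\pi_i$. Attach a checker $\pi_i^0$ for bit $i$ of the short hash, and impose $\pi_i^0(a)=\pi_i(a)$ for all $a$. Using these short checkers and $M$, apply the recoder for the layer that copies register 0 into register $j$. Call its output $P^0$.*

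*(iii) Run $G$ stages. For $k=1,\dots,G$ and each $t\in\mathcal T_k$, split $P^{k-1}$ by $(t,j)$ into ports $P_{t,u}$, and impose*

$$|P_{t,u}|=M(t,u). \tag{18}$$

*Feed each $P_{t,u}$ into its own unit of level $j-1$ for sub-block $k$, and call the output $R_{t,u}$. Set*

$$P^k=\operatorname{avg}_{t\in\mathcal T_k}\sum_uR_{t,u}. \tag{19}$$

*(iv) Apply to $P^G$ a step that clears register $j$. Its output $R$ is the output of the unit.*

The next lemma shows that the amplification factor does not depend on the level.

**Lemma 9 Error Amplification of a Unit** *Put $\eta=1/(2G)$. A unit of level $j$ has size at most $W^{2j}Z^{O(1)}$. For each admissible $z$ it has an exact solution with entries in $\{0,1\}$, input $[z]$ and output $[\Phi(z)]$. Moreover, there is $\Lambda_j\le G^{4j}Z^{O(1)}$ such that every nonnegative assignment and every admissible $z$ satisfy*

$$|R|\le|P|+\Lambda_j\rho,\qquad\operatorname{err}_{\Phi(z)}(R)\le(1+\eta)\operatorname{err}_z(P)+\Lambda_j\rho. \tag{20}$$

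**Proof** For $j=0$, use (17) and $4S\delta\le\eta$. Let $j\ge1$. The unit contains one unit of level $j-1$ for each of the $W^2$ pairs $(t,u)$, and the rest of it has size $Z^{O(1)}$. This gives the size bound.

Let $z^0$ be $z$ with register 0 copied into register $j$. Let $z^k$ be the result of applying the first $k$ sub-blocks to register 0 of $z^0$. These states are admissible for level $j-1$, and $\kappa_jz^k=z$ for every $k$. Hence the true bucket for index $t$, both in (i) and in (iii), is

$$u_t:=h_t(z).$$

For the exact solution, set $M(t,u_t)=1$. Use the exact solutions of the subsystems in the buckets $(t,u_t)$, and zeros in all other buckets. Then (18) and (19) hold with $P^k=[z^k]$, and $R=[\Phi(z)]$.

Now take an arbitrary nonnegative assignment. Put $\xi=(W\Lambda_{j-1}+Z^{O(1)})\rho$, with the absolute exponent large enough to cover each use of Section 4 below. By (18), (19), induction and (i), we have $|P^G|\le|P|+\xi$. Therefore $|R|\le|P|+2\xi$.

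For the error bound, define the nonnegative numbers

$$\alpha=\operatorname{err}_z(P),\qquad\alpha_k=\operatorname{err}_{z^k}(P^k),\qquad\beta_k=\operatorname{avg}_{t\in\mathcal T_k}\operatorname{err}_{z^{k-1}}(P_{t,u_t}),$$

$$\mu_k=\operatorname{avg}_{t\in\mathcal T_k}\sum_{u\ne u_t}M(t,u),\qquad\mu=\frac1G\sum_{k=1}^G\mu_k .$$

Applying (14) to (i), and (13) and (16) to (ii), gives

$$\mu\le(1+2\delta)\alpha+\xi,\qquad\alpha_0\le\mu+4S\delta_0\alpha+\xi. \tag{21}$$

In stage $k$, (14) and (18) give

$$\beta_k\le\alpha_{k-1}-(1-\delta)\mu_k+\xi. \tag{22}$$

Apply the inductive error bound to the true buckets. In the other buckets, bound the error by the mass and apply the inductive mass bound. This yields

$$\alpha_k\le\mu_k+(1+\eta)\beta_k+\xi. \tag{23}$$

Together, (22) and (23) give $\alpha_k\le\alpha_{k-1}+\delta\mu_k+\eta\beta_k+2\xi$. Hence each of $\alpha_0,\dots,\alpha_G$ is at most

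$$U:=\alpha_0+\delta G\mu+\eta\sum_{k=1}^G\beta_k+2G\xi. \tag{24}$$

Summing (22) over $k$ and using $\eta G=1/2$, we obtain

$$\eta\sum_{k=1}^G\beta_k\le\tfrac12\big(U-(1-\delta)\mu+\xi\big).$$

Substitute this into (24), solve for $U$, and then apply (21):

$$\begin{aligned}U&\le2\alpha_0-\mu+(2G+1)\delta\mu+(4G+1)\xi\\&\le(1+3G\delta)\mu+8S\delta_0\alpha+(4G+3)\xi\\&\le\big[(1+3G\delta)(1+2\delta)+8S\delta_0\big]\alpha+(4G+5)\xi.\end{aligned} \tag{25}$$

Part (iv) multiplies this bound by $1+4S\delta$ and adds $\xi$. By (9), $8S\delta_0\le1/(8G)$. By (10), $(3G+2+4S)\delta\le4/W^2\le1/(8G)$. The final coefficient of $\alpha$ is thus at most $\exp(1/(4G))\le1+\eta$, and the additive term is at most $9G\xi$.

We may therefore take $\Lambda_j=9G(W\Lambda_{j-1}+Z^{O(1)})$. Since $W\le G^2$ and $G\ge9$, this is at most $G^4\Lambda_{j-1}+Z^{O(1)}$. The stated bound on $\Lambda_j$ follows. □

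Taking $j=J$ simulates the whole program.

**Theorem 10 Narrow Programs as Linear Systems** *Fix $\varepsilon>0$. For all large $T$, a circuit of size $T^{O(1)}$ and depth $O(\log T)$ converts a narrow program of length $T$ into a system $Cv=0$, $v\ge0$, with two distinguished variables $v_0$ and $v_1$. The system has size $O(T^{2+\varepsilon})$ and at least $T^2$ variables. Its nonzero coefficients have the form $\pm2^{-k}$ with $0\le k\le\log T$. If $b$ is the value of the program, then:*

*(a) there is an exact solution with entries in $\{0,1\}$ and $v_b=1$;*

*(b) every $v\ge0$ satisfies $v_{1-b}\le T^5\|Cv\|_\infty$.*

**Proof** Let $z$ have $\zeta$ in register 0 and zeros elsewhere. Take a unit of level $J$, and add the equations $P(\tau,u)=0$ for all $u\ne E_\tau(z)$. Read the first bit of register 0 from the output port, and put $v_0=\pi(0)$ and $v_1=\pi(1)$.

Lemma 9 gives (a). We have $\operatorname{err}_z(P)\lesssim0$, so (20) and (13) give $v_{1-b}\le G^{4J}Z^{O(1)}\rho$. Since $G^J<GT$, (11) yields (b). The size is at most

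$$W^{2J}Z^{O(1)}\le(GT)^{2r/(r-3)}Z^{O(1)}=O(T^{2+\varepsilon}).$$

There are $W^{2J}\ge T^2$ units of level 0, each with its own variables. Nonzero coefficients other than $\pm1$ arise only from averages over sets whose cardinality is a power of two not exceeding $Z$.

The lists of variables and equations depend only on $s$, $T$ and $r$, and can be generated in polynomial time. The program affects the coefficients in two places. In an encoder at level 0, each coefficient depends on the description of at most one gate and can be looked up in a table of size $s^{O(1)}$. The added equations depend on $E_\tau(z)$, a fixed linear function of $\zeta$ over a field of characteristic two. Both are computable in depth $O(\log T)$. □

This already gives a lower bound for linear programming.

**Corollary 11 Linear Programming** *Consider linear programs*

$$\max\ v_1\quad\text{s.t.}\quad Cv=0,\ \ 0\le v\le e,$$

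*where the system has size at most $N$ and its coefficients lie in $[-1,1]$ and have at most $\log N$ binary places. Under Hypothesis 3, for no $\varepsilon>0$ can polynomial work and depth $O(N^{1/2-\varepsilon})$ distinguish the following two cases: the optimal value is 1; or it is at most $1/2$ even when each equation may be violated by $N^{-3}$.*

**Proof** In Theorem 10 we have $N\ge T^2$, and so $T^5N^{-3}\le1/2$. The two cases correspond to $b=1$ and $b=0$. Conclude as in Corollary 4. □

## 6. Construction of the Dataset

We now turn each variable of the system into a pair of training points, and each equation into a feature.

**Proof of Theorem 2** Take the system of Theorem 10. Let $p$ be its number of variables plus two, and let $K$ be the least power of two that is at least $8p$. Add variables with indices $o_0$ and $o_1$, and the equations

$$v_{o_a}/K-v_a=0,\qquad a=0,1.$$

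Let $B$ be the coefficient matrix of the enlarged system. By Theorem 10 there is a vector $v^*$ with

$$Bv^*=0,\qquad v^*_{o_b}=K,\qquad0\le v^*_i\le1\quad(i\ne o_b), \tag{26}$$

and every $v\ge0$ satisfies

$$v_{o_{1-b}}\le2KT^5\|Bv\|. \tag{27}$$

The training points are the $p$ columns of $B$ with label $+1$, together with their negatives with label $-1$. Put

$$\nu=128\,pK^2T^{10},\qquad x=2(B_{\cdot o_0}-B_{\cdot o_1}). \tag{28}$$

The instance has size $N=O(T^{2+\varepsilon})$, and its entries satisfy the conditions of Section 2. Since $N\ge p\ge T^2$, we have $\nu\le2^{15}p^8\le N^{10}$ for large $T$.

For this dataset the objectives of (1) and (3) are even convex functions of $\gamma$, so $\gamma=0$ is optimal in both. In (1) this gives $\bar\gamma=0$ by uniqueness. For either problem, let $w$ be the unique optimal normal vector, and put $y=(e-B'w)_+$. We first show that

$$e'y\le p,\qquad y_{o_{1-b}}\le1/8. \tag{29}$$

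For (1), stationarity gives $w=2\nu By$. Since $y'(y-e+B'w)=0$,

$$\|y\|^2+2\nu\|By\|^2=e'y\le\sqrt p\,\|y\|.$$

Hence $e'y\le p$ and $\|By\|^2\le p/(2\nu)$. Now (27) and (28) give (29).

For (3), comparison with $w=0$ gives $e'y\le p$ and $\|w\|^2\le4\nu p$. Stationarity gives $w=2\nu Bv$ for some $0\le v\le e$ with $v_i=1$ whenever $y_i>0$. Thus $\|Bv\|^2\le p/\nu$, and (27) gives $v_{o_{1-b}}<1$. Therefore $y_{o_{1-b}}=0$, and (29) holds again.

In both cases $y\ge e-B'w$. Multiplying by $v^*$ and using (26) and (29) gives

$$Ky_{o_b}+p\ \ge\ v^{*\prime}y\ \ge\ v^{*\prime}e\ \ge\ K.$$

Hence $y_{o_b}\ge7/8$. By the definition of $y$,

$$(B'w)_{o_b}\le1/8,\qquad(B'w)_{o_{1-b}}\ge7/8.$$

Consequently $x'w\ge3/2$ if $b=1$, and $x'w\le-3/2$ if $b=0$. □

## 7. Conclusion

A narrow computation of $T$ steps can be carried out by a linear support vector machine, or by a linear program, of size $T^{2+\varepsilon}$ whose data have logarithmically many bits. Under Hypothesis 3, the optimal exponent for parallel training with polynomial work is therefore $1/2$, and path following attains it. The least squares problem obtained by dropping the plus function from (1) has exponent 0.

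The lower bound is conditional, and it concerns the worst case with a polynomially large $\nu$. It does not limit total sequential running time, nor does it count the iterations of methods whose individual iterations are themselves long sequential computations. Two questions are left open: whether the reduction extends to programs of width $T^{o(1)}$, and whether the loss $T^\varepsilon$ can be replaced by a polylogarithmic factor for programs of polylogarithmic width.
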